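# How Many Moments Can Be Repaired? Sharp Limits for Cell IV with a Drifting First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kline (2026) corrects GMM for exchangeable specification errors when the number of moments satisfies $m^2/n\to0$. This paper asks whether any procedure can do without that condition. I study an instrumental variables design with $m=o(n)$ equal cells, homoscedastic normal noise, bounded baseline first stages, and specification errors of the same order as the cell noise. The misspecification may also move the first stage by an amount of that order. If this drift is restricted only in mean square and the first stages have a regular limiting density, $m^2/n\to0$ is necessary and sufficient for a test to reach the precision Kline obtains. The minimum detectable effect has order $n^{-1/2}+m/n$, and I derive its exact constant. If the drift is exchangeable jointly with the specification errors and has $k\ge2$ bounded moments, the minimax rate is $n^{-1/2}+(m/n)^{(k+1)/2}$. With four moments, root-$n$ estimation is possible exactly when $m=O(n^{4/5})$. Below that limit I derive the efficiency bound on the ranges separated by $m=n^{1/2}$, $n^{2/3}$ and $n^{3/4}$.

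**Keywords:** Many instruments, local misspecification, exchangeability, minimax bounds.

**JEL codes:** C12, C13, C26.

---

Many-instrument bias is usually regarded as a defect of an estimator. Sampling error in the Jacobian is correlated with sampling error in the moments, and their product accumulates across moment conditions. Because the covariance of the two errors can be estimated, the bias can be removed (Nagar 1959; Bekker 1994; Newey and Windmeijer 2009).

Kline (2026) develops bias-corrected (BC) and empirical Bayes (EB) estimators for GMM models whose $m$ moment conditions carry exchangeable local specification errors. He assumes $m^2/n\to0$ to keep many-instrument bias negligible. In his simulations, a k-class estimator applied to differenced moments removes that bias. One might therefore expect a suitable correction to extend his conclusions to every $m=o(n)$.

This paper shows that in general no correction can. Local misspecification perturbs the distribution of the data, so it can move the Jacobian as well as the moments. An omitted variable that affects earnings, for example, will usually affect schooling too. The product of these two population perturbations accumulates in the same way as the product of the sampling errors. Its size, however, need not be identified.

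I work in the equal-cell version of Kline's visual IV example, with normal noise and specification errors comparable to that noise. There are three main results.

First, suppose the first-stage drift is bounded in mean square and the baseline first stages have a regular density on a bounded interval. Theorem 1 gives, with its exact constant, the smallest effect that a valid test can detect. It agrees asymptotically with the value implied by Kline's variance formula if and only if $m^2/n\to0$.

Second, suppose the drift is exchangeable together with the specification errors and has $k\ge2$ bounded moments. Root-$n$ inference then survives beyond $m=\sqrt n$. Theorem 2 gives the best attainable variance on each range $n^{r/(r+1)}\ll m\ll n^{(r+1)/(r+2)}$ with $r<k$. If the first-stage density has finite Fisher information, this variance strictly exceeds Kline's for every $r\ge1$.

Third, in the exchangeable model with bounded and nondegenerate baseline first stages, Theorem 3 shows that the minimax rate is $n^{-1/2}+(m/n)^{(k+1)/2}$. A corollary of the first two results also answers, for this design, Kline's question about weak identification of the mean specification error.

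Several strands of work are closely related. Kolesár et al. (2015) allow $m$ to be proportional to $n$ when direct effects are orthogonal to the actual first stage, and Kolesár (2018) develops efficient minimum distance methods for that many-instrument regime. Here the direct effects are unrelated to the baseline first stage, and their correlation with the actual first stage tends to zero. Theorem 1 shows that this is not enough for root-$n$ inference.

The formula in Theorem 1 has the bias–variance form familiar from Donoho (1994) and Armstrong and Kolesár (2018, 2021). Its derivative penalty resembles the first-order sensitivities to Wasserstein perturbations in Bartl et al. (2021). The additional task here is to realize the least favorable perturbation with exactly exchangeable errors, including when the bias is much larger than the standard error.

At the cell level the model is an errors-in-variables regression. The role of non-normal regressors goes back to Reiersøl (1950), and expansions in the size of the error were developed by Chesher (1991). The estimator of Section 5 adapts the idea of Evdokimov and Zeleneev (2026), who treat the coefficients of such an expansion as nuisance parameters. Their sufficient condition for an order-$r$ correction corresponds to the upper end of my $r$th range. The main contribution of Section 5 is the matching lower bounds, for both the variance and the rate.

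The design is deliberately simple. The lower bounds carry over to any class of GMM problems that contains it. The upper bounds and exact constants are proved for this design only.

Section 1 sets out the model and Section 2 gives examples of drift. Section 3 separates two sources of bias. Sections 4 and 5 treat unrestricted and exchangeable drift. Section 6 considers weak identification, and Section 7 concludes. Proofs are in the appendix.

## 1 Cell IV preliminaries

A sample of size $n$ is split equally among $m$ cells, whose indicators are the instruments. Write $\epsilon:=\sqrt{m/n}$. Throughout, $m\to\infty$ and $\epsilon\to0$. The cell means of the treatment and the outcome are
$$
\hat\pi_j=\tilde\pi_j+\epsilon u_j,\qquad
\hat\delta_j=\theta\tilde\pi_j+\epsilon(b_j+w_j),\qquad
\tilde\pi_j=\pi_j+\epsilon c_j. \tag{1}
$$
The pairs $(u_j,w_j)$ are i.i.d. $N(0,I_2)$ and independent of $(\pi,b,c)$. Any known nonsingular reduced-form covariance can be brought to this form by rescaling and an affine change in $\theta$. The slope $\theta$ may vary with $n$ but is bounded.

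The *baseline first stage* $\pi_j$ would prevail under correct specification. Misspecification adds the *specification error* $b_j$ and the *drift* $c_j$. With $\hat g(\theta):=m^{-1/2}(\hat\delta-\theta\hat\pi)$, the scaled moments at the true slope are
$$
\xi:=\sqrt n\,\hat g(\theta)=b+w-\theta u.
$$
This is Kline's decomposition with noise covariance $(1+\theta^2)I_m$. With identity weights and a scalar estimate of this covariance, his BC and EB estimators both equal the least squares slope of $\hat\delta$ on $\hat\pi$ and an intercept. I denote it by $\hat\theta_{BC}$.

### 1.1 Exchangeable errors and local drift

Let $\mathbb E_m$, $\mathrm{Var}_m$ and $\mathrm{Cov}_m$ denote moments across cells, with divisor $m$. Put $\mu:=\mathbb E_m b$ and $s_m^2:=\mathrm{Var}_m(\xi)$. A data generating process (DGP) is a sequence of laws for $(\pi,b,c)$, indexed by $n$.

Fix $\sigma,\rho>0$ and a distribution $F$ on $[-1,1]$ with mean $\bar x$ and variance $v>0$. The norm of $L^2(F)$ is written $\|\cdot\|$.

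**Assumption 1 (Exchangeability and bounded drift).**

i) $|\pi_j|\le2$, and the empirical distribution of $\pi$ converges weakly to $F$ in probability.

ii) Given $\pi$, the vector $b$ is exchangeable. Moreover, $\mathrm{Var}_m(b)\le\sigma^2+o_p(1)$ and $\mathbb E_m(b-\mu)^4=O_p(1)$.

iii) $\mathbb E_m c^2\le\rho^2+o_p(1)$.

Let $\mathcal U$ be the class of DGPs that satisfy Assumption 1. Condition (i) bounds the entries of the baseline Jacobian, with constants chosen for convenience. Condition (ii) is Kline's exchangeability restriction, with $\mu$ left free. Condition (iii) makes the drift no larger in order than the sampling error in $\hat\pi$. It places no restriction on how $c$ depends on $(\pi,b)$.

**Remark 1 (Relation to Kline's conditions).** Kline lets the Jacobian drift toward its limit and restricts the rate at which it is estimated. The drift in (1) leaves those rates unchanged. The residual maker has error $O_p(\sqrt{m/n})$, and the sensitivity matrix has error $O_p(n^{-1/2})$ in the cell-mean units of his Appendix B. The second rate depends on the units. Imposed on $\hat g$ as scaled above, it would exclude this design even without drift, so my results concern the design itself.

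I hold $\sigma^2$ fixed relative to the moment noise, as his theory permits. Along his simulation path that ratio tends to zero, and the lower bounds below do not cover that path.

**Remark 2 (Nonrandom first stages).** Randomness of $\pi$ serves only as a prior. In each construction below, the conditional law of $(b,c)$ given $\pi$ meets the requirements of the class for all $\pi$ outside a set of vanishing probability. Some nonrandom $\pi$ therefore produces an error probability at least as large, up to $o(1)$. The lower bounds on testing and estimation thus hold for nonrandom first stages as well.

### 1.2 Measuring precision

To compare procedures when bias may dominate variance, I use power. Fix $\theta_0$ and $\alpha,\beta\in(0,1/2)$. Call a sequence $\Delta_n>0$ *detectable* over a class of DGPs if there are tests $\phi_n$ such that, for every DGP in the class,
$$
\limsup_n E_{\theta_0}\phi_n\le\alpha,\qquad \liminf_n E_{\theta_0+\Delta_n}\phi_n\ge1-\beta .
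$$
Call $\Delta_n$ the *minimum detectable effect* if, for every $\eta\in(0,1)$, the sequence $(1+\eta)\Delta_n$ is detectable and $(1-\eta)\Delta_n$ is not.

Put $z:=z_{1-\alpha}+z_{1-\beta}$ and $s^2:=1+\theta_0^2+\sigma^2$. Kline's variance formula reduces to $s^2/v$ in this design, which corresponds to the benchmark
$$
\Delta_n^{BC}:=\frac{zs}{\sqrt{nv}} .
$$

## 2 Examples

A pure exclusion violation leaves the first stage alone and has $c=0$. A failure of exogeneity generally does not.

**Example 1 (An additive confounder).** An omitted variable has mean $\epsilon a_j$ in cell $j$, where $a$ is exchangeable given $\pi$. It enters the treatment equation with coefficient $\gamma_T$ and the outcome equation with coefficient $\gamma_Y$. Then $c_j=\gamma_Ta_j$ and $b_j=\gamma_Ya_j$, so the pairs $(b_j,c_j)$ are exchangeable. Differences in family background by season of birth (Buckles and Hungerman 2013), which motivate Kline's application, can operate in this way.

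**Example 2 (A confounder in an index).** Suppose instead that the first stage is a logistic function of an index, which the confounder shifts by $\epsilon\gamma b_j$. To first order,
$$
c_j=\gamma\,\pi_j(1-\pi_j)\,b_j .
$$
The specification errors are still exchangeable given $\pi$, but the drift is not.

## 3 Two many-instrument biases

Let $\Psi$ be the set of smooth functions on $\mathbb R$ with bounded derivatives that satisfy $E_F\psi=0$ and $E_F[x\psi(x)]=1$. For $\psi\in\Psi$, define
$$
\hat\theta_\psi:=\frac{\mathrm{Cov}_m(\psi(\hat\pi),\hat\delta)}{\mathrm{Cov}_m(\psi(\hat\pi),\hat\pi)-\epsilon^2\,\mathbb E_m\psi'(\hat\pi)} .
$$
This estimator uses $\psi(\hat\pi_j)$ as a cell-level instrument. For linear $\psi$ it is $\hat\theta_{BC}$ with the usual k-class correction.

**Proposition 1.** *Under Assumption 1, for each $\psi\in\Psi$,*
$$
\hat\theta_\psi-\theta=\frac{s_m\|\psi\|}{\sqrt n}N_n+\frac mn\,\mathbb E_m[\psi'(\pi)(b-\mu)c]+o_p\Big(\frac1{\sqrt n}+\frac mn\Big), \tag{2}
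$$
*where $N_n\overset d\to N(0,1)$ and $|\mathbb E_m[\psi'(\pi)(b-\mu)c]|\le\sigma\rho\|\psi'\|+o_p(1)$. Likewise,*
$$
\hat\theta_{BC}-\theta=\frac{s_m}{\sqrt{nv}}N_n+\frac m{nv}\big(\mathrm{Cov}_m(b,c)-\theta\big)+o_p\Big(\frac1{\sqrt n}+\frac mn\Big). \tag{3}
$$
*If $c=0$ and $\psi$ is linear, the remainder in (2) is $o_p(n^{-1/2})$.*

Equation (3) contains two biases of order $m/n$. The term in $\theta$ comes from sampling error, and the k-class correction removes it. Without drift, that correction delivers Kline's precision for every $m=o(n)$. The term in $\mathrm{Cov}_m(b,c)$ comes from population cell means, and it survives the correction.

## 4 The limits of repair

This section shows that, under a regularity condition on $F$, no other correction removes the second bias.

**Assumption 2 (Regular first stages).** $F$ has a density $f$ that is continuous and positive on an open interval $I$ and zero elsewhere. In addition, $\int_I\min(F,1-F)^2/f\,dx<\infty$.

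Every beta distribution qualifies. The assumption excludes finite supports, on which $\psi'$ could be set to zero in (2).

Define the Stein kernel (Stein 1986)
$$
\tau(x):=\frac1{f(x)}\int_x^\infty(y-\bar x)\,dF(y),\qquad x\in I .
$$
Since $|\tau|f\le2\min(F,1-F)$, Assumption 2 gives $\|\tau\|<\infty$.

### 4.1 The minimum detectable effect

**Theorem 1.** *Under Assumption 2, the minimum detectable effect over $\mathcal U$ is*
$$
\Delta_n^*:=\inf_{\psi\in\Psi}\Big\{\frac{zs}{\sqrt n}\|\psi\|+2\sigma\rho\,\frac mn\|\psi'\|\Big\}.
$$
*It satisfies*
$$
\Delta_n^{BC}+\frac{2\sigma\rho}{\|\tau\|}\frac mn\;\le\;\Delta_n^*\;\le\;\Delta_n^{BC}+\frac{2\sigma\rho}{v}\frac mn . \tag{4}
$$
*Hence $\Delta_n^*/\Delta_n^{BC}\to1$ if and only if $m^2/n\to0$. If $m^2/n\to\infty$, then $\Delta_n^*\sim2\sigma\rho m/(n\|\tau\|)$.*

The lower bound applies to all tests, including those that know $F$, $\sigma$ and $\rho$. It implies that no estimator has error $o_p(n^{-1/2}+m/n)$ throughout $\mathcal U$. By (3), $\hat\theta_{BC}$ already attains the best possible rate.

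The room for improvement in the constant can also be small. The right side of (4) is attained by linear $\psi$. For uniform $F$ one has $\|\tau\|^2/v^2=6/5$, so no test improves on the bias-aware k-class test by as much as ten percent.

### 4.2 Observational equivalence

One might hope to detect drift and widen the confidence interval only when necessary. The next result rules this out.

**Proposition 2.** *Suppose Assumption 2 holds. Let $P^0$ have slope $\theta_0$, $c=0$, and independent i.i.d. draws $\pi_j\sim F$ and $b_j\sim N(0,\sigma^2)$. For each $|a|\le\sigma\rho/\|\tau\|$, some DGP in $\mathcal U$ with slope $\theta_0+am/n$ generates exactly the same distribution of $(\hat\pi,\hat\delta)$.*

*Consequently, any confidence interval with asymptotic coverage $1-\alpha$ over $\mathcal U$ and all bounded slope sequences has length at least $2\sigma\rho m/(n\|\tau\|)$ with $P^0$-probability at least $1-2\alpha-o(1)$.*

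To first order, the drift used in the proof is proportional to $\tau(\pi_j)b_j$. For a beta distribution on $(0,1)$, $\tau(x)$ is proportional to $x(1-x)$. In that case the least favorable drift agrees to first order with the logistic model of Example 2.

## 5 Exchangeable drift

A researcher who regards the specification errors as exchangeable may be willing to say the same of the drift, as in Example 1. Fix an integer $k\ge2$.

**Assumption 3 (Joint exchangeability).** Given $\pi$, the pairs $(b_j,c_j)$ are exchangeable. Moreover, $\mathbb E_m|c|^k=O_p(1)$.

Let $\mathcal E_k$ be the class of DGPs that satisfy Assumptions 1 and 3. The dependence between $b_j$ and $c_j$ remains unrestricted, so the bias in (3) persists. Assumption 2 is not needed in this section.

### 5.1 A higher-order repair

Under Assumption 3, the bias in (2) is to leading order proportional to $E_F\psi'$. Higher-order biases involve higher derivatives of $\psi$. This suggests choosing an instrument whose first $r$ derivatives average to zero.

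Fix a finite set $\Omega\subset(0,1]$ and a penalty $\kappa>0$. Among linear combinations $\psi$ of $\{\cos\omega x,\sin\omega x:\omega\in\Omega\}$, with coefficient vector $a$, let $\hat\psi$ minimize $\mathbb E_m\psi(\hat\pi)^2+\kappa|a|^2$ subject to
$$
\mathbb E_m\psi^{(l)}(\hat\pi)=0\quad(l=0,\dots,r),\qquad \mathbb E_m[\hat\pi\,\psi(\hat\pi)]=1. \tag{5}
$$
Lemma A.4 supplies a finite set $\Omega_0$ that makes these constraints feasible with probability approaching one. It depends only on $r$ and a lower bound for $\mathrm{Var}_m(\pi)$. I always take $\Omega\supseteq\Omega_0$.

For $L\ge1$, put $\chi(y):=L\tanh(y/L)$. Let $R_j(\theta')$ equal $(\hat\delta_j-\theta'\hat\pi_j)/\epsilon$ minus its average across cells. Define $\hat\theta_r$ as the solution of
$$
\mathbb E_m\big[\hat\psi(\hat\pi)\,\chi(R(\theta'))\big]=0
$$
nearest to $\hat\theta_{BC}$. If the constraints or this equation have no solution, set $\hat\theta_r:=\hat\theta_{BC}$.

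### 5.2 The efficiency bound

Define
$$
\mathcal V_r:=\inf\big\{\|\psi\|^2:\ \psi\in\Psi,\ E_F\psi^{(l)}=0\text{ for }l=1,\dots,r\big\}.
$$
These constants are nondecreasing in $r$, with $\mathcal V_0=1/v$. Lemma A.4 shows that they are finite.

**Theorem 2.** *Let $r\in\{0,\dots,k-1\}$ and suppose $m^{r+2}/n^{r+1}\to0$.*

*(i) Let $L\to\infty$ with $L\sqrt m\,\epsilon^{r+1}\to0$, and put $\hat s^2:=\mathbb E_mR(\hat\theta_{BC})^2$. For every DGP in $\mathcal E_k$,*
$$
\frac{\sqrt n(\hat\theta_r-\theta)}{\hat s\,\{\mathbb E_m\hat\psi(\hat\pi)^2\}^{1/2}}\overset d\to N(0,1).
$$
*The probability limit of $\mathbb E_m\hat\psi(\hat\pi)^2$ can be made arbitrarily close to $\mathcal V_r$ by the choice of $\Omega$ and $\kappa$.*

*(ii) If also $m^{r+1}/n^r\to\infty$, the minimum detectable effect over $\mathcal E_k$ is $zs\sqrt{\mathcal V_r/n}$.*

Part (i) gives feasible inference without knowledge of $\sigma$ or $\rho$. Part (ii) shows that the variance cost of the constraints in (5) cannot be avoided.

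**Example 3 (The cost of crossing $\sqrt n$).** Suppose $F$ has a density that is absolutely continuous on $\mathbb R$, with Fisher information $\mathcal I<\infty$. Then $E_F\psi'=-E_F[\psi f'/f]$. Projecting $x$ off the constant and $f'/f$ gives $1/\mathcal V_1=v-1/\mathcal I$, so $\mathcal V_1>\mathcal V_0$.

For $f(x)\propto(1-x^2)^a$ with $a>1$, one finds $v=1/(2a+3)$ and $\mathcal I=a(2a+1)/(a-1)$. Therefore
$$
\mathcal V_1/\mathcal V_0=a(2a+1)/3 .
$$
Once $m\gg\sqrt n$, the best variance is at least $10/3$ times Kline's when $a=2$ and at least seven times his when $a=3$. The factor is unbounded in $a$.

### 5.3 The minimax rate

Theorem 2 stops at $m=n^{k/(k+1)}$. To see that this limit is real, fix $C>0$ and $\underline v\in(0,1/5]$. Let $\mathcal B_k$ consist of the DGPs in which:

- $|\pi_j|\le2$, and $\mathrm{Var}_m(\pi)\ge\underline v$ with probability approaching one;
- the pairs $(b_j,c_j)$ are exchangeable given $\pi$;
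- $Eb_1^4\le C$ and $E|c_1|^k\le C$.

This class does not fix a limiting first-stage distribution.

**Theorem 3.** *Let $\varrho_n:=n^{-1/2}+(m/n)^{(k+1)/2}$.*

*(i) With $L=1$, $\hat\theta_{k-1}-\theta=O_p(\varrho_n)$ for every DGP in $\mathcal B_k$.*

*(ii) There is a constant $c_0>0$ with the following property. For any estimator $\hat\theta$, some DGP in $\mathcal B_k$ and some slope sequence tending to $\theta_0$ satisfy*
$$
\liminf_nP\big(|\hat\theta-\theta|\ge c_0\varrho_n\big)\ge1/4 .
$$

Root-$n$ estimation over $\mathcal B_k$ is thus possible if and only if $m=O(n^{k/(k+1)})$. Extending Kline's fourth-moment assumption to the drift moves the limit from $n^{1/2}$ to $n^{4/5}$.

**Remark 3 (Bounded first stages matter).** Let $q_j$ and $Z_j$ be independent centered normal draws. Set $\tilde\pi_j=q_j$, $b_j=\sigma Z_j-a\epsilon q_j$ and $\theta=\theta_0+am/n$. The law of the data does not depend on $a$. The baseline $\pi_j:=q_j-E[q_j\mid b_j]$ is independent of $b_j$, and $c_j$ is a bounded multiple of $b_j$. With normal first stages, therefore, even Example 1 produces the $m/n$ barrier. This is a local form of Reiersøl's nonidentification result.

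## 6 Weak identification of $\mu$

Kline's Remark 2 asks how his estimator $\hat\mu$ behaves when $|M1_m|^2=O(1)$, where $M$ is the residual maker of the baseline Jacobian. In the present design,
$$
\hat\mu=\mathbb E_m[\hat\delta-\hat\theta_{BC}\hat\pi]/\epsilon,\qquad |M1_m|^2=m\,\mathrm{Var}_m(\pi)/\mathbb E_m\pi^2 .
$$
Weak identification therefore corresponds to first stages that differ by order $m^{-1/2}$.

**Corollary 1.** *Let $\pi_j=\pi_0+x_j/\sqrt m$ for a constant $\pi_0\ne0$, and impose the assumptions on $x$ in place of $\pi$. Suppose $m^2/n\to0$. Then the minimum detectable effects in Theorems 1 and 2 remain valid with $n$ replaced by $n/m$ in both the formulas and the rate conditions. In particular, under Assumption 2, the benchmark $zs\sqrt{m/(nv)}$ is attained over $\mathcal U$ if and only if $m^3/n\to0$. When $m^3/n\to0$,*
$$
\frac{\sqrt v\,(\hat\mu-\mu)}{|\pi_0|\,s_m}\overset d\to N(0,1).
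$$

For $m\ll n^{1/3}$, the estimator $\hat\mu$ is inconsistent, yet $\hat\theta_{BC}$ remains asymptotically normal and centered. For $n^{1/3}\ll m\ll n^{1/2}$, no test valid over $\mathcal U$ reaches the benchmark, although Kline's rate condition holds. This lower bound uses the fact that $\mu$ is unrestricted.

## 7 Conclusion

In the cell IV design, the number of moments that can be repaired depends on what misspecification does to the Jacobian. Without drift, a k-class correction handles any $m=o(n)$. With exchangeable drift that has $k$ bounded moments, root-$n$ estimation ends at $m\asymp n^{k/(k+1)}$, and precision can deteriorate well before then. With drift bounded only in mean square and regular first stages, Kline's condition cannot be weakened by any method. Extending the exact constants to unequal cells and nonlinear moments is left open.

## Appendix A: Proofs

### Notation and preliminary lemmas

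Write $\zeta:=c+u$, so that $\hat\pi=\pi+\epsilon\zeta$, and put $\dot\xi:=\xi-\mathbb E_m\xi$. In every class considered,
$$
\mathbb E_m\zeta^2=O_p(1),\qquad \mathbb E_m\dot\xi^4=O_p(1),\qquad s_m^2=1+\theta^2+\mathrm{Var}_m(b)+o_p(1).
$$

The testing lower bounds use a consequence of the Neyman–Pearson lemma, which I call the *normal power bound*. Suppose two hypotheses assign the same law to some latent variables. Suppose that, given those variables, the data are normal with a common covariance matrix, and the Mahalanobis distance between the two means tends in probability to a constant $d$. Then a test with asymptotic size at most $\alpha$ has asymptotic power at most $\Phi(d-z_{1-\alpha})$, even if it observes the latent variables. This is below $1-\beta$ when $d<z$.

I also use $\lambda:=\theta_0/s^2$, which satisfies
$$
\lambda^2+\frac{(1-\lambda\theta_0)^2}{1+\sigma^2}=\frac1{s^2}. \tag{A.1}
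$$

**Lemma A.1 (Permutation sums).** *Let $a_1,\dots,a_m$ be uniformly bounded functions of $\pi$, and let $y$ be exchangeable given $\pi$.*

*(i) $\mathrm{Cov}_m(a,y)=O_p(m^{-1/2})\,(\mathbb E_m|y|^2)^{1/2}$.*

*(ii) If $\mathrm{Var}_m(a)$ has a positive probability limit, then $\sqrt m\,\mathrm{Cov}_m(a,\xi)/\{s_m\mathrm{Var}_m(a)^{1/2}\}\overset d\to N(0,1)$.*

*Proof.* Condition on $\pi$ and the unordered values of $y$. The covariance then has mean zero and variance $\mathrm{Var}_m(a)\mathrm{Var}_m(y)/(m-1)$, which gives (i). Complex arrays are handled through their real and imaginary parts.

For (ii), let $a^\circ$ and $y^\circ$ be arrays with empirical mean zero and variance one. Bolthausen's (1984) theorem bounds the Kolmogorov distance between their standardized permutation sum and $N(0,1)$ by a universal constant times $m^{-1/2}\,\mathbb E_m|a^\circ|^3\,\mathbb E_m|y^\circ|^3$. With $y=\xi$, this is $O_p(m^{-1/2})$. ∎

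For $A,B\ge0$, define $\mathcal R(A,B):=\inf_{\psi\in\Psi}(A\|\psi\|+B\|\psi'\|)$.

**Lemma A.2 (Duality).** *Suppose Assumption 2 holds.*

*(i) $\mathcal R$ is continuous, $\mathcal R(0,B)=B/\|\tau\|$, and*
$$
A/\sqrt v+B/\|\tau\|\le\mathcal R(A,B)\le A/\sqrt v+B/v .
$$

*(ii) If $\mathcal R(A,B)=1$ and $\gamma>1$, then $x-\bar x=d_0+d_1$ on $I$ for bounded continuous functions with $F$-mean zero such that*
$$
\|d_0\|\le\gamma A,\qquad \|D/f\|\le\gamma B,\qquad D(x):=\int_{-\infty}^xd_1\,dF .
$$

*Proof.* (i) Integration by parts gives $1=E_F[(x-\bar x)\psi]=E_F[\tau\psi']$ for $\psi\in\Psi$. Cauchy–Schwarz yields the lower bound, and $\psi=(x-\bar x)/v$ yields the upper bound. Letting $\psi'$ approach $\tau/\|\tau\|^2$ in $L^2(F)$ gives the value at $A=0$. On the segment $A+B=1$, the function $\mathcal R$ is an infimum of linear functions. It is therefore concave and upper semicontinuous, hence continuous. Homogeneity extends continuity to the quadrant.

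(ii) If $B=0$, take $d_1=0$. If $A=0$, take $d_0=0$, so that $D/f=-\tau$. Part (i) gives the required bounds in both cases.

Otherwise, give $L^2(F)^2$ the norm $\max(\|g_0\|/A,\|g_1\|/B)$ and let
$$
\mathcal N:=\{(\Gamma'/f,\Gamma/f):\Gamma\in C_c^\infty(I)\}.
$$
By the Hahn–Banach theorem, the distance from $(x-\bar x,0)$ to $\mathcal N$ is the supremum of $E_F[(x-\bar x)\psi_0]$ over pairs $(\psi_0,\psi_1)$ that annihilate $\mathcal N$ and have $A\|\psi_0\|+B\|\psi_1\|\le1$.

Annihilation means that $\psi_0$ is locally absolutely continuous on $I$ with derivative $\psi_1$. Such a pair is an $L^2(F)$ limit of pairs $(\psi,\psi')$ with $\psi$ smooth and $\psi'$ compactly supported. To see this, truncate the values of $\psi_0$, hold the result constant outside a compact subinterval, and mollify.

Centering $\psi$ does not increase $\|\psi\|$ and leaves the other terms unchanged. The distance is therefore at most $1/\mathcal R(A,B)=1$. Choose $\Gamma$ that achieves distance at most $\gamma$ and set $d_1=\Gamma'/f$, so that $D=\Gamma$. ∎

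The next lemma turns a small dependence between a first stage and a specification error into drift. It combines Rosenblatt's (1952) transformation with a one-dimensional form of the transport inequality in Peyre (2018).

**Lemma A.3 (Restoring independence).** *Suppose Assumption 2 holds. Let $d$ be bounded and continuous on $I$ with $E_Fd=0$, and put $D(x):=\int_{-\infty}^xd\,dF$. Let $q\sim F$ and $Z\sim N(0,1)$ be independent, and set $b_t:=\sigma Z-td(q)$. There is a function $\pi_t$ of $(q,Z)$ that has law $F$, is independent of $b_t$, and satisfies*
$$
\frac{q-\pi_t}t\to\frac{Z\,D(q)}{\sigma f(q)}\quad\text{in }L^2\text{ as }t\to0 .
$$

*Proof.* Let $G_b$ be the distribution function of $q$ given $b_t=b$, and put $\pi_t:=F^{-1}(G_{b_t}(q))$. Given $b_t$, the variable $G_{b_t}(q)$ is uniform. This proves the first two claims.

The density of $G_b$ is proportional to $f\exp\{-tbd/\sigma^2-t^2d^2/(2\sigma^2)\}$. Write it as $(1+h_b)f$. Uniformly in $x\in I$ and $|b|\le|t|^{-1/2}$,
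$$
h_b=-tbd/\sigma^2+O\big(t^2(1+b^2)\big),\qquad \sup|h_b|=O(|t|^{1/2}).
$$
The remainder has $F$-mean zero. Integrating it from either end of $I$ gives
$$
G_b-F=-tbD/\sigma^2+O\big(t^2(1+b^2)\big)\min(F,1-F). \tag{A.2}
$$
Since $F(\pi_t)-F(q)=(G_{b_t}-F)(q)$ and $f$ is continuous and positive, the stated limit holds pointwise in $(q,Z)$.

It remains to bound second moments. For $a\in[0,1]$, let $Q_a$ be the quantile function of $F+a(G_b-F)$. Implicit differentiation gives
$$
\partial_aQ_a=-\frac{G_b-F}{(1+ah_b)f}(Q_a).
$$
By Jensen's inequality and a change of variables,
$$
E[(q-\pi_t)^2\mid b_t=b]=\int_0^1(Q_1-Q_0)^2\le\frac1{1-\sup|h_b|}\int_I\frac{(G_b-F)^2}f\,dx .
$$
The event $|b_t|>|t|^{-1/2}$ has probability $o(t^2)$, and $|q-\pi_t|\le2$. Hence (A.2) and Assumption 2 give
$$
\limsup_{t\to0}t^{-2}E(q-\pi_t)^2\le\|D/f\|^2/\sigma^2 .
$$
The right side is finite and equals the second moment of the pointwise limit. Convergence in $L^2$ follows. ∎

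**Lemma A.4 (Feasibility of the constraints).** *Fix $r\ge0$ and $\underline v>0$. There are a finite $\Omega_0\subset(0,1]$ and a constant $c_1>0$ with the following property. For every finite $\Omega\supseteq\Omega_0$ and every law $G$ on $[-2,2]$ with variance at least $\underline v$, the matrix that maps the trigonometric coefficients of $\psi$ to*
$$
\big(E_G\psi,\dots,E_G\psi^{(r)},E_G[x\psi]\big)
$$
*has full row rank and smallest singular value at least $c_1$.*

*Proof.* Fix $G$. Its characteristic function $\varphi$ is entire and satisfies $|\varphi(\omega)|\le e^{2|\omega|}$ on $\mathbb C$. A linear relation among the $r+2$ rows that held at every frequency in $(0,1]$ would give $a\varphi'+P\varphi=0$ on $\mathbb C$, for a constant $a$ and a polynomial $P$ that are not both zero.

If $a=0$, then $P=0$, a contradiction. If $a\ne0$, then $\varphi$ is the exponential of a polynomial. The growth bound forces that polynomial to have degree at most one, so $G$ is degenerate. This is again a contradiction.

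Some finite set of frequencies therefore gives full row rank at $G$. The smallest singular value is weakly continuous in $G$ and does not fall when frequencies are added. The admissible laws form a weakly compact set, so a finite subcover completes the proof. ∎

**Lemma A.5 (Expansion of $\hat\theta_r$).** *Suppose Assumption 3 holds, $|\pi_j|\le2$, $\mathrm{Var}_m(\pi)\ge\underline v$ with probability approaching one, and $\mathbb E_m(b-\mu)^4=O_p(1)$. Let $r\le k-1$ and $L\epsilon^{r+1}\to0$. Then*
$$
\hat\theta_r-\theta=\epsilon\,\frac{\mathrm{Cov}_m(\hat\psi(\pi),\chi(\dot\xi))}{\mathbb E_m\chi'(\dot\xi)}+o_p(n^{-1/2})+O_p(L\epsilon^{r+2}),
$$
*and the first term is $O_p(n^{-1/2})$.*

*Proof.* Replacing $\hat\pi$ by $\pi$ changes the constraint matrix in (5) by $O(\epsilon\,\mathbb E_m|\zeta|)=o_p(1)$. By Lemma A.4, the constraints have a bounded solution with probability approaching one. The penalty then bounds the minimizer. Thus $\hat\psi(x)=\sum_{\omega\in\pm\Omega}\hat a_\omega e^{i\omega x}$ with $\hat a_\omega=O_p(1)$.

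In terms of $\vartheta:=(\theta'-\theta)/\epsilon$, the estimating function is
$$
S(\vartheta):=\mathbb E_m\big[\hat\psi(\hat\pi)\,\chi\big(\dot\xi-\vartheta(\hat\pi-\mathbb E_m\hat\pi)\big)\big].
$$

**Value at zero.** Write $\chi_j:=\chi(\dot\xi_j)$, so that $|\chi_j|\le\min(L,|\dot\xi_j|)$. For $|y|\le\epsilon$, define
$$
H(y):=\frac{\mathbb E_m[e^{iy\zeta}\chi]}{\mathbb E_m[e^{iy\zeta}]}.
$$
Uniformly on this interval, the denominator is $1+o_p(1)$ and $H=\mathbb E_m\chi+o_p(1)$. Since $\mathbb E_m|\zeta|^{r+1}=O_p(1)$, also $\sup|H^{(r+1)}|=O_p(L)$.

For each frequency, put $Y_j:=e^{i\epsilon\omega\zeta_j}\{\chi_j-H(\epsilon\omega)\}$. This array is exchangeable given $\pi$ and has average exactly zero. It differs from $\chi_j-\mathbb E_m\chi$ by $o_p(1)$ in empirical mean square. That follows from Cauchy–Schwarz, because $\mathbb E_m|e^{i\epsilon\omega\zeta}-1|^4\le4\epsilon^2\mathbb E_m\zeta^2$ and $\mathbb E_m\chi^4=O_p(1)$. Lemma A.1(i) now gives
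$$
\mathbb E_m[e^{i\omega\hat\pi}\chi]-H(\epsilon\omega)\,\mathbb E_me^{i\omega\hat\pi}
=\mathbb E_m[e^{i\omega\pi}Y]
=\mathrm{Cov}_m(e^{i\omega\pi},\chi)+o_p(m^{-1/2}).
$$
Multiply by $\hat a_\omega$, sum over $\omega$, and expand $H(\epsilon\omega)$ to order $r$. The term of order $l$ is a multiple of $\sum_\omega\hat a_\omega\omega^l\,\mathbb E_me^{i\omega\hat\pi}=i^{-l}\,\mathbb E_m\hat\psi^{(l)}(\hat\pi)$, which vanishes by (5). Therefore
$$
S(0)=\mathrm{Cov}_m(\hat\psi(\pi),\chi)+o_p(m^{-1/2})+O_p(L\epsilon^{r+1}). \tag{A.3}
$$
Applying Lemma A.1(i) to each basis function shows that the covariance is $O_p(m^{-1/2})$.

**Solving the equation.** Let $J:=\mathbb E_m\chi'(\dot\xi)$. Since $\chi'(y)\ge\operatorname{sech}^2y$ and $\mathbb E_m\dot\xi^2=O_p(1)$, we have $1/J=O_p(1)$. By (5),
$$
S'(0)=-J-\mathrm{Cov}_m\big(\hat\psi(\hat\pi)(\hat\pi-\mathbb E_m\hat\pi),\chi'(\dot\xi)\big)=-J+o_p(1).
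$$
The last step replaces $\hat\pi$ by $\pi$ and uses Lemma A.1(i). Because $|\chi''|\le1$, also $\sup|S''|=O_p(1)$.

Thus $S$ is strictly decreasing on a neighborhood of zero whose radius is bounded away from zero in probability. Since $S(0)=o_p(1)$, with probability approaching one it has a unique root there, equal to $(1+o_p(1))S(0)/J$. Finally,
$$
\frac{\hat\theta_{BC}-\theta}\epsilon=\frac{\mathrm{Cov}_m(\hat\pi,\xi)}{\mathrm{Var}_m(\hat\pi)}=O_p(m^{-1/2}+\epsilon)=o_p(1), \tag{A.4}
$$
so this root is the one selected. Substitute (A.3) and use $\epsilon m^{-1/2}=n^{-1/2}$. ∎

### Proof of Proposition 1

The denominator of $\hat\theta_\psi$ tends to one in probability. The numerator of $\hat\theta_\psi-\theta$ is
$$
\epsilon\,\mathbb E_m[\psi(\hat\pi)\dot\xi]+\theta\epsilon^2\,\mathbb E_m\psi'(\hat\pi). \tag{A.5}
$$
Write $\psi(\hat\pi_j)=\psi(\pi_j)+\epsilon\zeta_j\{\psi'(\pi_j)+\iota_j\}$, where $|\iota_j|\le C_\psi\min(1,\epsilon|\zeta_j|)$. Then $\mathbb E_m\iota^4=o_p(1)$, and Hölder's inequality gives $\mathbb E_m|\zeta\iota\dot\xi|=o_p(1)$. Since $(u,w)$ is independent of $(\pi,b,c)$, Chebyshev's inequality gives
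$$
\mathbb E_m[\psi'(\pi)\zeta\dot\xi]=\mathbb E_m[\psi'(\pi)(b-\mu)c]-\theta\,\mathbb E_m\psi'(\pi)+O_p(m^{-1/2}).
$$
The term in $\theta$ cancels the second term of (A.5) up to $o_p(\epsilon^2)$. Lemma A.1(ii), applied to $\epsilon\,\mathrm{Cov}_m(\psi(\pi),\xi)$, now yields (2).

For the bias bound, Lemma A.1(i) gives
$$
\mathbb E_m[\psi'(\pi)^2(b-\mu)^2]=\|\psi'\|^2\,\mathrm{Var}_m(b)+o_p(1).
$$
Cauchy–Schwarz and Assumption 1 give the stated inequality.

Taking $\psi=(x-\bar x)/v$ and omitting the correction gives (3). For linear $\psi$, $\iota=0$ and the cancellation is exact, which proves the last claim. ∎

### Proof of Theorem 1

Put $A_n:=zs/\sqrt n$ and $B_n:=2\sigma\rho\epsilon^2$, so that $\Delta_n^*=\mathcal R(A_n,B_n)$. Lemma A.2(i) gives (4) and the limit statements. Fix $\eta\in(0,1)$.

**Upper bound.** By continuity of $\mathcal R$ and compactness of the segment $A+B=1$, one can choose $\psi_n$ from a fixed finite subset of $\Psi$ so that
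$$
A_n\|\psi_n\|+B_n\|\psi_n'\|\le(1+\eta/3)\Delta_n^* .
$$
Reject when
$$
\hat\theta_{\psi_n}-\theta_0>\frac{z_{1-\alpha}s\|\psi_n\|}{\sqrt n}+\sigma\rho\epsilon^2\|\psi_n'\|+\frac\eta3\Delta_n^* .
$$
The last term dominates the remainders in Proposition 1, and $s_m\le s+o_p(1)$. The asymptotic size is therefore at most $\alpha$. The effect $(1+\eta)\Delta_n^*$ exceeds the critical value by at least the same expression with $z_{1-\beta}$ in place of $z_{1-\alpha}$. The asymptotic power is therefore at least $1-\beta$.

**Two DGPs.** Let $\Delta_n:=(1-\eta)\Delta_n^*$ and $t:=\Delta_n/(2\epsilon)$, which tends to zero. Pass to a subsequence along which $(A_n,B_n)/\Delta_n^*\to(A,B)$. Then $\mathcal R(A,B)=1$. Take $d_0,d_1$ from Lemma A.2(ii), with $\gamma(1-\eta)<1$.

Draw $(q_j,Z_j)$ independently across cells as in Lemma A.3. Set $\theta^-:=\theta_0$, $\theta^+:=\theta_0+\Delta_n$, and
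$$
b_j^\pm:=\sigma Z_j\mp t\{q_j-d_0(q_j)\},\qquad \tilde\pi_j^\pm:=q_j\mp\epsilon\lambda t\,d_0(q_j).
$$
Up to a constant, $b_j^\pm=\sigma Z_j\mp td_1(q_j)$. Let $\pi_j^\pm$ be the variable supplied by Lemma A.3 for $d_1$ and $\pm t$. Put $c_j^\pm:=(\tilde\pi_j^\pm-\pi_j^\pm)/\epsilon$.

**Membership in $\mathcal U$.** The $\pi_j^\pm$ are i.i.d. from $F$ and independent of the i.i.d. errors $b_j^\pm$. These errors differ from $\sigma Z_j$ by $O(t)$ uniformly, so conditions (i) and (ii) of Assumption 1 hold.

If $B=0$, then $d_1=0$, so $\pi^\pm=q$ and $c^\pm=O(t)$. If $B>0$, then $t/\epsilon=\sigma\rho\Delta_n/B_n\to\sigma\rho(1-\eta)/B$. Lemma A.3 gives
$$
c_j^\pm\to\pm\frac{\rho(1-\eta)}B\,\frac{Z_jD(q_j)}{f(q_j)}\quad\text{in }L^2 .
$$
The limit has second moment at most $\rho^2\gamma^2(1-\eta)^2<\rho^2$. Condition (iii) follows from the law of large numbers for the limit variables and Markov's inequality for the differences.

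**Power.** Given $q$, the pairs $(\hat\pi_j,\hat\delta_j)/\epsilon$ are independent normal vectors with covariance $\operatorname{diag}(1,1+\sigma^2)$ under both hypotheses. With $\bar\theta:=(\theta^++\theta^-)/2$, their means differ by
$$
2t\,d_0(q_j)\,\big(-\lambda,\ 1-\lambda\bar\theta\big).
$$
By (A.1), the squared Mahalanobis distance summed over cells is $(1+o(1))\,n\Delta_n^2\,\mathbb E_md_0(q)^2/s^2$.

If $A=0$, then $d_0=0$ and the distance is zero. If $A>0$, the distance tends in probability to $(1-\eta)z\|d_0\|/A<z$. By the normal power bound, $\Delta_n$ is not detectable. ∎

### Proof of Proposition 2

Set $t:=a\epsilon$, $\tilde\pi_j:=q_j$ and $b_j:=\sigma Z_j-tq_j$. Take $\pi_j$ from Lemma A.3 with $d=x-\bar x$. Then $c_j\to-aZ_j\tau(q_j)/\sigma$ in $L^2$. This limit has second moment at most $\rho^2$, so the DGP lies in $\mathcal U$ by the preceding argument.

With slope $\theta_0+\epsilon t$, the population reduced form is
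$$
(\theta_0+\epsilon t)q_j+\epsilon b_j=\theta_0q_j+\epsilon\sigma Z_j .
$$
The data therefore have the same law as under $P^0$. Under $P^0$, a valid interval must cover each of the two points $\theta_0\pm\sigma\rho m/(n\|\tau\|)$ with probability at least $1-\alpha-o(1)$. The union bound completes the proof. ∎

### Proof of Theorem 2

**Part (i).** Take $\underline v=v/2$ in Lemma A.4. The program that defines $\hat\psi$ is strictly convex. Its matrices converge to their values under $F$, and the limiting constraints have full rank. The coefficients of $\hat\psi$ therefore converge to those of the population solution $\psi^*$.

We have $|\chi(y)-y|\le y^2/L$ and $0\le1-\chi'(y)\le y^2/L^2$. Lemmas A.5 and A.1(i) then give
$$
\sqrt n(\hat\theta_r-\theta)=\sqrt m\,\mathrm{Cov}_m(\psi^*(\pi),\xi)+o_p(1).
$$
By (A.4), $\hat s=s_m+o_p(1)$. Lemma A.1(ii) gives the normal limit.

The closed span of the trigonometric functions with frequencies in $(0,1]$, taken in $C^r[-2,2]$, contains their frequency derivatives at zero. It thus contains all polynomials and is the whole space. Approximate a near-minimizer for $\mathcal V_r$ by a trigonometric sum, and restore the constraints exactly using Lemma A.4. This yields a feasible $\psi_0$, with coefficients $a_0$, whose squared norm is arbitrarily close to $\mathcal V_r$. When $\Omega$ contains its frequencies,
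$$
\mathcal V_r\le\|\psi^*\|^2\le\|\psi_0\|^2+\kappa|a_0|^2 .
$$
This proves part (i). The resulting one-sided test gives the upper bound in part (ii).

**Part (ii): duality.** Let $d_0$ be the $L^2(F)$ projection of $x$ on the closure of the smooth functions with $E_F\psi^{(l)}=0$ for $l=0,\dots,r$. Then $\|d_0\|^2=1/\mathcal V_r$. Put $d:=x-d_0$. The functional $\psi\mapsto E_F[d\psi]$ vanishes on the common kernel of these $r+1$ functionals. Hence there are constants $\gamma_l$ such that
$$
E_F[d\psi]=\sum_{l=0}^r\gamma_lE_F\psi^{(l)}\quad\text{for every smooth }\psi . \tag{A.6}
$$

Fix $\eta\in(0,1)$. Let $h:=(1-\eta)zs\sqrt{\mathcal V_r}$ and $t:=h/\sqrt m$. The alternative slope is $\theta_0+\epsilon t=\theta_0+h/\sqrt n$.

Let $K$ be the centered logistic density with variance $\rho^2$. Each ratio $K^{(l)}/K$ is bounded. Let $Q$ be the law under which $q\sim F$, $b\sim N(0,\sigma^2)$ and $c\sim K$ are independent. Fix a bounded odd function $a(\cdot)$ and a bounded function $\tilde d$.

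**The alternative.** Draw the triples $(\pi_j,b_j,c_j)$ independently, with density relative to $Q$ equal to
$$
1-t\,a(b)\sum_{l=0}^r\gamma_l(-\epsilon)^{-l}\frac{K^{(l)}(c)}{K(c)} . \tag{A.7}
$$
This integrates to one because $a$ is odd. It is uniformly $1+O(t\epsilon^{-r})=1+o(1)$, because $m^{r+1}/n^r\to\infty$. It does not involve $\pi$. The resulting DGP therefore belongs to $\mathcal E_k$.

For smooth compactly supported $\psi$, integration by parts and (A.6) give
$$
\sum_l\gamma_l(-\epsilon)^{-l}\iint\psi(q+\epsilon c)K^{(l)}(c)\,dc\,dF(q)=\iint\psi(q+\epsilon c)\,d(q)K(c)\,dc\,dF(q).
$$
The law of $(\tilde\pi_j,b_j)$ is thus also the image of the signed measure $\{1-ta(b)d(q)\}Q$ under the map $T(q,b,c):=(q+\epsilon c,b)$.

**A normal approximation.** Consider an auxiliary model with the same slope, $\tilde\pi=q+\epsilon c$ and $b=\sigma Z-t\tilde d(q)$. Its law of $(q,b,c)$ has density
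$$
\Lambda_t:=\exp\{-tb\tilde d(q)/\sigma^2-t^2\tilde d(q)^2/(2\sigma^2)\}
$$
relative to $Q$. Relative to the image of $Q$, the two laws of $(\tilde\pi,b)$ have densities $p_1=E_Q[1-tad\mid T]$ and $p_2=E_Q[\Lambda_t\mid T]$. By (A.7), $p_1\ge1/2$ for large $n$. Jensen's inequality gives
$$
E_Q(\sqrt{p_1}-\sqrt{p_2})^2\le2E_Q(1-tad-\Lambda_t)^2=2t^2\{\nu^2+o(1)\},
$$
where $\nu^2:=E_Q[\{a(b)d(q)-b\tilde d(q)/\sigma^2\}^2]$. Squared Hellinger distance is subadditive over independent cells. The total variation distance between the two laws of the data is therefore at most $\sqrt2\,h\nu+o(1)$.

**The null.** Put $\tilde d_0:=x-\tilde d$. Draw $(q_j,b_j,c_j)$ independently from $Q$, set $\pi_j:=q_j+\epsilon\lambda t\,\tilde d_0(q_j)$, and take slope $\theta_0$. This DGP belongs to $\mathcal E_k$.

Given $(q,c)$, both it and the auxiliary model make $(\hat\pi_j,\hat\delta_j)/\epsilon$ normal with covariance $\operatorname{diag}(1,1+\sigma^2)$. The means differ by
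$$
t\,\big(-\lambda\tilde d_0(q_j),\ (1-\lambda\theta_0)\tilde d_0(q_j)+\epsilon c_j\big).
$$
By (A.1), the Mahalanobis distance over all cells tends to $h\|\tilde d_0\|/s$. Any valid test therefore has asymptotic power under (A.7) at most
$$
\Phi\big(h\|\tilde d_0\|/s-z_{1-\alpha}\big)+\sqrt2\,h\nu .
$$
Choose $a(b)$ close to $b/\sigma^2$ and $\tilde d$ close to $d$ in mean square. The bound is then arbitrarily close to $\Phi((1-\eta)z-z_{1-\alpha})<1-\beta$. ∎

### Proof of Theorem 3

Part (i) is Lemma A.5 with $r=k-1$ and $L=1$. Its moment conditions follow from Markov's inequality.

For part (ii), it suffices to find two admissible models whose data laws are within total variation distance $1/2$ and whose slopes differ by a fixed multiple of $\varrho_n$. Under one of them, any estimator misses by at least half the separation with probability at least $1/4$. I give one pair for each term of $\varrho_n$ and use, at each $n$, the pair with the larger separation.

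In both pairs the $\pi_j$ are i.i.d. Bernoulli$(1/3)$ and independent of $(b,c)$. Their variance is $2/9>\underline v$.

**The term $n^{-1/2}$.** Take $b=c=0$ and slopes $\theta_0$ and $\theta_0+n^{-1/2}$. Given $\pi$, the Mahalanobis distance is at most one. The total variation distance is at most $2\Phi(1/2)-1<1/2$.

**The term $\epsilon^{k+1}$.** This construction uses the fact that an asymmetric Bernoulli law has a summable convolution inverse, as in the theory of quasi-infinitely divisible distributions (Lindner, Pan and Sato 2018).

Let $g$ be a centered logistic density with fourth moment below $C$, and let $\Gamma$ bound $|(\log g)'|$. Put $p:=p_0\epsilon^k$, where $p_0\sum_{l\ge1}l^k(3/4)^l=C$. For large $n$, define a distribution on the nonnegative integers by
$$
W_0:=1-3p,\qquad W_l:=p(3/4)^l\quad(l\ge1).
$$

In the first model the slope is $\theta_0$, and $\epsilon c_j\sim W$ and $b_j\sim g$ are drawn independently. Then $E|c_j|^k=C$. With $W_{-1}:=0$, the actual first stage equals $l$ with probability
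$$
P_l:=\tfrac23W_l+\tfrac13W_{l-1}\le\tfrac43(3/4)^l .
$$
Inverting this recursion gives $W_l=\frac32\sum_{i=0}^l(-\frac12)^iP_{l-i}$.

For $t>0$, define
$$
h_l(b):=\frac32\sum_{i=0}^l\Big(-\frac12\Big)^iP_{l-i}\,g\big(b+t(l-i)\big).
$$
Then $\int h_l=W_l$, $h_0=W_0g$, and, with $h_{-1}:=0$,
$$
\tfrac23h_l(b)+\tfrac13h_{l-1}(b)=P_l\,g(b+tl). \tag{A.8}
$$
For all sufficiently small $t$, there is a constant $C_1$ depending only on $\Gamma$ such that
$$
|h_l(b)-W_l\,g(b+tl)|\le2\Big(\frac34\Big)^lg(b+tl)\sum_{i\ge1}\Big(\frac23\Big)^i(e^{\Gamma ti}-1)\le C_1t\Big(\frac34\Big)^lg(b+tl).
$$
Take $t:=p/C_1$. Then $0\le h_l(b)\le2W_l\,g(b+tl)$ for every $l\ge1$. Hence $h_l(b)$ is a probability density in $(l,b)$.

In the second model the slope is $\theta_0+\epsilon t$, and the pairs $(\epsilon c_j,b_j)$ are i.i.d. with this density. The law of $c_j$ is unchanged, and
$$
Eb_j^4\le\int b^4g(b)\,db+2\sum_{l\ge1}W_l\int(b-tl)^4g(b)\,db<C
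$$
for large $n$. Both models therefore belong to $\mathcal B_k$.

By (A.8), in the second model $\tilde\pi_j$ has law $(P_l)$, and $b_j+t\tilde\pi_j$ is independent of $\tilde\pi_j$ with density $g$. Its population reduced form is
$$
(\theta_0+\epsilon t)\tilde\pi_j+\epsilon b_j=\theta_0\tilde\pi_j+\epsilon(b_j+t\tilde\pi_j).
$$
The two models thus generate the same law for the data. Their slopes differ by $\epsilon t=(p_0/C_1)\,\epsilon^{k+1}$. ∎

### Proof of Corollary 1

Put $n':=n/m$ and $\epsilon':=\sqrt{m/n'}=\sqrt m\,\epsilon$, which tends to zero. Then
$$
\sqrt m(\hat\pi_j-\pi_0)=x_j+\epsilon'(c_j+u_j),\qquad
\sqrt m\,\hat\delta_j=\theta(x_j+\epsilon'c_j)+\epsilon'\Big(b_j+\frac{\theta\pi_0}\epsilon+w_j\Big).
$$
This is model (1) with sample size $n'$ and a common constant added to the specification errors. Such a shift maps each of $\mathcal U$ and $\mathcal E_k$ onto itself. The transformation of the data is invertible and leaves $\hat\theta_{BC}$ unchanged. Theorems 1 and 2 and Proposition 1 therefore apply with $n'$ in place of $n$, and $m^2/n'=m^3/n$.

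Finally,
$$
\hat\mu-\mu=\mathbb E_m[w-\theta u]-\mathbb E_m[\hat\pi]\,\frac{\hat\theta_{BC}-\theta}\epsilon .
$$
The first term is $o_p(1)$, $\mathbb E_m\hat\pi\to\pi_0$ in probability, and $1/\epsilon=\sqrt{n'}$. When $m^3/n\to0$, equation (3) gives the stated limit. ∎
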